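\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath, amssymb, amsfonts}

\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\ini}{in}
\newcommand{\ac}{_\mathrm{ac}}
\newcommand{\dc}{_\mathrm{dc}}
\newcommand{\sqw}{_\mathrm{sq}}
\newcommand{\dif}{\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\abs}[1]{\vert #1 \vert}
\newcommand{\bbC}{\mathbb{C}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbQ}{\mathbb{Q}}
\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\bbF}{\mathbb{F}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calR}{\mathcal{R}}

\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title{\LARGE \bf The Period-Aware Asymptotic Gain Determines\\
a Stable Strictly Proper Rational SISO System up to Sign}
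\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The period-aware asymptotic gain (PAG) bounds the output peak of a system driven by a bounded periodic input. Like the Bode magnitude, it is a curve of amplitude ratios that records no timing. The Bode magnitude leaves an all-pass factor undetermined. We show that the PAG does not: the exact PAG along any sequence of periods tending to zero determines a stable, strictly proper, rational single-input single-output system up to sign, whatever its order, poles, and zeros. If the order is at most $n$ and the poles and zeros lie in a known disc, then almost every choice of $4n+1$ sufficiently short periods is enough. Without a bound on the zeros, no compact set of positive periods is enough, even for order two. On a band where the square wave is a worst-case input for both of two systems, equal gains force their step responses to agree up to sign and a time shift.
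\end{abstract}

\section{Introduction}

The \emph{period-aware asymptotic gain} (PAG) was introduced by Ponomarev, Gr\"oll, and Hagenmeyer~\cite{pag} to tighten the output bounds of input-to-state stability theory when the input is periodic. For a linear system, its AC component $\gamma\ac(T)$ is the largest steady-state peak caused by a $T$-periodic input with zero mean and magnitude at most~1. In~\cite{pag}, this curve is plotted next to the Bode magnitude and shows the same features: bandwidth, resonance, and roll-off.

It is well known what the Bode magnitude leaves out. Reflecting a zero in the imaginary axis does not change it, so amplitude measurements with sine waves identify only the minimum-phase part of a system~\cite{rolain}. In this paper we ask what the PAG leaves out. \emph{Can two different systems have the same PAG?}

For stable, strictly proper, rational single-input single-output (SISO) systems and exact data, we prove the following.
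\begin{itemize}
    \item If $G_1 \neq \pm G_2$, then their AC gains differ at \emph{every} sufficiently short period (Theorem~\ref{th: main}). Non-minimum-phase zeros and repeated poles are allowed, and the order need not be known.
    \item Among systems of order at most $n$ with poles and zeros in a given disc, $4n+1$ generic short periods determine $G$ up to sign (Corollary~\ref{cor: finite}).
    \item On any compact band of positive periods, a non-minimum-phase system can have exactly the PAG of a minimum-phase one (Proposition~\ref{pr: undershoot}). Their step responses are time shifts of each other. Up to sign, every coincidence on a band arises in this way, provided that the square wave is a worst-case input there for both systems (Theorem~\ref{th: band}).
\end{itemize}

Several earlier results are related. In phase retrieval, uniqueness is restored by additional masked or interference measurements~\cite{beinert,jaming}. In time series analysis, the phase is obtained from higher-order spectra under non-Gaussian excitation~\cite{lii}. Generic discrete-time dynamics can be identified from their reachable sets under asymmetric input bounds~\cite{shafa}. Square waves replace sine waves in the describing function of~\cite{chaffey}, which records both a gain and a phase. The closest result known to us is Coltman's formula~\cite{coltman} in optics, which converts square-wave contrast into sine-wave response. Our problem differs from it in two respects:
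\begin{itemize}
    \item Coltman's formula concerns symmetric kernels, so there is no phase to recover;
    \item it reads the response at a known point and is therefore linear, whereas our peak occurs at an unknown time that depends on the system and on the period.
\end{itemize}

The unknown peak time is the main difficulty. We handle it with Ax's transcendence theorem~\cite{ax} and Newton polygons~\cite{dumas}. The idea of turning common zeros of exponential polynomials into common factors by a Schanuel-type inequality comes from work on Shapiro's conjecture~\cite{dmt,fischler}, which builds on Ritt's factorization theory~\cite{ritt}. Our zeros move with the period, so Ax's theorem applies and no conjecture is needed. The passage to finitely many periods follows Sontag's dimension count~\cite{sontag}.

Section~\ref{se: short} reduces the PAG at short periods to the square-wave response. Section~\ref{se: one} gives an explicit reconstruction for relative degree one, and Section~\ref{se: general} treats the general case. Section~\ref{se: examples} contains two examples.

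\section{Preliminaries}

We consider real systems $\dot x = Ax + Bu$, $y = Cx$ with scalar $u$ and $y$ and Hurwitz $A$. The set of their nonzero transfer functions is $\calG$. Given $G \in \calG$ with a minimal realization $(A,B,C)$:
\begin{itemize}
    \item $g_k = CA^{k-1}B$ are the \emph{Markov parameters}, and the \emph{relative degree} $r$ is the least $k$ with $g_k \neq 0$;
    \item $S(t) = CA^{-1}(\ee^{At} - I)B$ is the \emph{step response}, extended by this formula to all $t$;
    \item $H_T(t) = C\ee^{At}(I - \ee^{AT})^{-1}B$;
    \item $\gamma\sqw(T)$ is the peak magnitude of the periodic response to the \emph{square wave}, which equals $1$ on $(0,T/2)$ and $-1$ on $(T/2,T)$.
\end{itemize}
We write $L = T/2$ and $j = \sqrt{-1}$. The set $\calG_n(\Omega)$ consists of all $G \in \calG$ of order at most $n$ whose poles and zeros lie in $\abs{s} < \Omega$.

By~\cite[Theorem~1]{pag}, the exact PAG has the components $\gamma\dc = \abs{G(0)}$ and
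\begin{equation}
    \label{eq: pag}
    \gamma\ac(T) = \int_0^T \abs{H_T(t) - \mu} \,\dif t,
\end{equation}
where $\mu$ is the median of $H_T$ on $[0,T]$. A worst-case input is given by $u(-t) = \sign(H_T(t) - \mu)$. Thus $\gamma\sqw(T) \leq \gamma\ac(T)$, with equality if this input is a shifted square wave.

We shall use the following case of~\cite[Theorem~3]{ax}.

\emph{Ax's theorem.} Let $f_1, \dots, f_N$, $N \geq 1$, be holomorphic on a disc and linearly independent over $\bbQ$ modulo constants. Then the field $\bbC(f_1, \dots, f_N, \ee^{f_1}, \dots, \ee^{f_N})$ has transcendence degree at least $N+1$ over $\bbC$.

\section{PAG at Short Periods}
\label{se: short}

\subsection{The Square-Wave Response}

Step responses belong to the space $\calE$ of functions
\begin{equation}
    S(t) = p_0 + \sum_{\lambda \in \Lambda} p_\lambda(t) \ee^{\lambda t},
\end{equation}
where $p_0 \in \bbC$, $\Lambda$ is a finite subset of the open left half-plane, and the $p_\lambda$ are nonzero complex polynomials. For $S \in \calE$ and $L > 0$, put
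\begin{equation}
    Y_S(t,L) := p_0 + 2\sum_{k=0}^\infty (-1)^k \big(S(t + kL) - p_0\big).
\end{equation}
The map $S \mapsto Y_S$ is linear and commutes with shifts and differentiation in $t$. If $S$ is a step response, then by superposition $Y_S(\cdot,L)$ is the periodic square-wave response on $[0,L]$. Hence $Y_S(L,L) = -Y_S(0,L)$ and
\begin{equation}
    \label{eq: sq}
    \gamma\sqw(2L) = \max_{0 \leq t \leq L} \abs{Y_S(t,L)}.
\end{equation}

Let $\Delta_L p(t) = p(t+L) - p(t)$, $q_\lambda = \ee^{\lambda L}$, and $m_\lambda = 1 + \deg p_\lambda$. Expanding $(1 + q_\lambda + q_\lambda\Delta_L)^{-1}$ gives
\begin{subequations}
\begin{align}
    Y_S(t,L) &= p_0 + \sum_{\lambda \in \Lambda} P_\lambda(t,L) \ee^{\lambda t}, \\
    \label{eq: P}
    P_\lambda(t,L) &= \frac{2}{1+q_\lambda} \sum_{i=0}^{m_\lambda - 1}
    \Big(\frac{-q_\lambda}{1+q_\lambda}\Big)^i \Delta_L^i p_\lambda(t).
\end{align}
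\end{subequations}
These expressions are meromorphic in $L \in \bbC$. We put $L_\lambda = j\pi/\lambda$, denote the leading coefficient of $p_\lambda$ by $c_\lambda$, and call $\lambda$ \emph{outermost} if its modulus is maximal in $\Lambda$.

\begin{lemma}
    \label{le: P}
    Let $S \in \calE$ be nonconstant and $\lambda \in \Lambda$.
    \begin{itemize}
        \item[(a)] As a polynomial in $t$, $P_\lambda$ has degree $m_\lambda - 1$ and leading coefficient $2c_\lambda/(1+q_\lambda)$.
        \item[(b)] As $L \to L_\lambda$, the polynomial $(1+q_\lambda)^{m_\lambda} P_\lambda$ tends to a nonzero constant. If $\lambda$ is outermost, then $q_{\lambda'} \neq -1$ at $L_\lambda$ for all other $\lambda' \in \Lambda$.
        \item[(c)] Over the field of meromorphic functions of $L$, the polynomial $P_\lambda$ has no multiple roots.
        \item[(d)] If $\theta(L)$ is affine, then $Y_S(\theta(L), L)$ has a pole.
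    \end{itemize}
\end{lemma}

\begin{proof}
    Write $m = m_\lambda$. Part~(a) is read from~\eqref{eq: P}. In~(b), only the term $i = m-1$ survives, and the limit is $c = 2c_\lambda (m-1)!\, L_\lambda^{m-1}$. If $q_{\lambda'} = -1$ at $L_\lambda$, then $\lambda'$ is an odd multiple of $\lambda$. For outermost $\lambda$ this leaves $\lambda' = \pm\lambda$, and $-\lambda \notin \Lambda$.

    For~(c), substitute $t = \zeta L/(1+q_\lambda)$. As $L \to L_\lambda$, the polynomial $(1+q_\lambda)^m P_\lambda$ tends to $c\sum_{i<m} \zeta^i/i!$. This sum differs from its derivative by a monomial and does not vanish at $0$, so its roots are simple. Hence the discriminant of $P_\lambda$ is not identically zero.

    Part~(d) follows from~(b) with outermost $\lambda$.
\end{proof}

\begin{definition}
    A real-analytic function $\theta$ on an interval of positive $L$ is \emph{critical} for $S$ if $\partial_t Y_S(\theta(L), L) \equiv 0$. It is a \emph{peak candidate} if it is critical or identically zero.
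\end{definition}

By Lemma~\ref{le: P}(d) applied to $S'$, a critical function of a nonconstant $S$ is never affine.

\subsection{Reduction to Peak Candidates}

For a chain of integrators, the extremality of the square wave is classical~\cite{favard}. The next lemma is a perturbation of that fact.

\begin{lemma}
    \label{le: short}
    For every $n$ there is $K_n > 0$ such that each $G \in \calG_n(\Omega)$ has peak candidates $\theta^0, \theta^1$ with the following properties.
    \begin{itemize}
        \item[(a)] For every $T = 2L \in (0, K_n/\Omega)$ there is $i \in \{0,1\}$ with
        \begin{equation}
            \gamma\ac(T) = \gamma\sqw(T) = \abs{Y_S(\theta^i(L), L)}.
        \end{equation}
        \item[(b)] The functions $\theta^i(L)$ and $Y_S(\theta^i(L), L)$ are analytic for $\abs{2L} < K_n/\Omega$, and $\theta^i(0) = 0$. For fixed order and relative degree, they are jointly analytic in $L$ and the coefficients of $G$.
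        \item[(c)] If $r = 1$, then $\theta^0 = \theta^1 = 0$.
    \end{itemize}
\end{lemma}

\begin{proof}
    Scale time and output so that $\Omega = 1$ and $g_r = 1$. Then $\abs{G} \leq 3^n$ on $\abs{s} = 2$, and so $\abs{g_k} \leq 3^n 2^k$. For small $T$, integrate the functions $G(s)\ee^{st}/(1 - \ee^{sT})$ and $2G(s)\ee^{st}/(s(1 + \ee^{sL}))$ over this circle. The residue theorem gives
    \begin{subequations}
    \begin{align}
        \frac{G(0)}{T} - H_T(T\xi) &= \sum_{k \geq r} g_k T^{k-1} \frac{\mathsf{B}_k(\xi)}{k!}, \\
        \label{eq: Euler}
        Y_S(L\xi, L) &= \sum_{k \geq r} g_k L^k \frac{\mathsf{E}_k(\xi)}{k!},
    \end{align}
    \end{subequations}
    where $\mathsf{B}_k$ and $\mathsf{E}_k$ are the Bernoulli and Euler polynomials. Divided by $T^{r-1}/r!$ and $L^r/r!$, respectively, the two series are analytic at $T = 0$ and tend to $\mathsf{B}_r$ and $\mathsf{E}_r$. The convergence is uniform in $G$ and in complex $\abs{\xi} \leq 2$, so it extends to derivatives near $[0,1]$. We use the standard facts on the real zeros of these polynomials~\cite[Ch.~24]{dlmf}.

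    For $r = 1$ we have $\mathsf{B}_1 = \mathsf{E}_1 = \xi - \frac12$, so $H_T$ and $Y_S$ are strictly monotone on their intervals for small $T$. The worst-case input is then a square wave, and the maximum in~\eqref{eq: sq} is attained at $t = 0$.

    For $r \geq 2$, the periodic extension of $H_T$ is continuous. On $\bbR/\bbZ$, the function $\mathsf{B}_r$ meets its median at exactly two points, with nonzero slope: $\frac14, \frac34$ for even $r$ and $0, \frac12$ for odd $r$. Uniformly close functions have close medians. Hence $H_T - \mu$ changes sign exactly twice per period for small $T$. Its sign has zero mean and is therefore a shifted square wave.

    Since $r \geq 2$, the square-wave response is continuously differentiable, so its peak is at a zero of $\partial_t Y_S$ in $[0,L]$. The zeros of $\mathsf{E}_r' = r\mathsf{E}_{r-1}$ in $[0,1]$ are simple: $\frac12$ for even $r$, and $0, 1$ for odd $r$. The implicit function theorem continues them to analytic branches $\xi^i(L)$ on an interval independent of $G$. For small $L$ there are no other zeros in $[0,1]$. Take $\theta^i = L\xi^i$, with $\theta^0 = \theta^1$ for even $r$.
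\end{proof}

\section{Relative Degree One}
\label{se: one}

\subsection{Reconstructing the System}

For $r = 1$ the peak time is known, and the inverse problem has an explicit solution.

\begin{theorem}
    \label{th: one}
    Let $G \in \calG$ have relative degree one and order at most $n$. Then for small $T$
    \begin{equation}
        \label{eq: tanh}
        \gamma\ac(T) = \sign(CB)\, CA^{-1} \tanh(AT/4) B.
    \end{equation}
    Among such systems, the Taylor coefficients of $\gamma\ac$ at $T, T^3, \dots, T^{4n-1}$ determine $G$ up to sign.
\end{theorem}

\begin{proof}
    We have $Y_S(0,L) = -CA^{-1}\tanh(AL/2)B$, so~\eqref{eq: tanh} follows from Lemma~\ref{le: short}. Change the sign of $C$ if necessary so that $CB > 0$. No odd Taylor coefficient of $\tanh$ vanishes. Hence the data give $CA^{2k}B$ for $0 \leq k < 2n$, which are the first $2n$ Markov parameters of $(A^2, B, C)$. Since $A$ is Hurwitz, $-A$ is the principal square root of $A^2$ and in particular a polynomial in $A^2$. Therefore $(A^2, B, C)$ is minimal, and the Ho--Kalman algorithm~\cite{hokalman} recovers it up to similarity. The square root then recovers $A$.
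\end{proof}

\subsection{Does the same method work in general?}

It does not. For $r = 2$ and $g_2 = 1$, formula~\eqref{eq: Euler} gives
\begin{equation}
    \gamma\ac(T) = \frac{T^2}{32} + \frac{3g_3^2 - 5g_4}{6144}\, T^4 + O(T^6).
\end{equation}
The series is even because $\mathsf{E}_k(1-\xi) = (-1)^k \mathsf{E}_k(\xi)$. Each further coefficient brings one equation and two new Markov parameters, so the equations cannot be solved recursively. We shall use the poles of $Y_S$ at \emph{complex} periods instead.

\section{General Case}
\label{se: general}

\subsection{Exponential Polynomials}

Fix a complex disc, centered on the positive axis, on which the peak candidates under consideration are holomorphic. Let $\bbF_0$ be the field generated over $\bbC$ by $L$ and all $\ee^{\eta L}$, $\eta \in \bbC$. Let $\bbF$ be its algebraic closure inside an algebraic closure of the field of meromorphic functions on the disc.

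Let $\calR$ be the ring of finite formal sums
\begin{equation}
    F = \sum_{\eta \in \bbC} f_\eta(t) \ee^{\eta t}, \quad f_\eta \in \bbF[t].
\end{equation}
The \emph{exponents} of $F$ are the $\eta$ with $f_\eta \neq 0$. The ring contains every $Y_S$, has the derivation $\partial_t$, and admits the substitution $F \mapsto F(\theta)$ of a function $\theta(L)$ for $t$. We say that $F$ has a \emph{square factor} if $F = R^2 Q$ with a non-unit $R$.

In each argument, $M \subset \bbC$ is a finitely generated group containing all exponents involved, and $\eta_1, \dots, \eta_N$ is a basis of $M$. The elements with exponents in $M$ form the unique factorization domain
\begin{equation}
    \calR_M = \bbF[t, \ee^{\pm\eta_1 t}, \dots, \ee^{\pm\eta_N t}]
\end{equation}
of dimension $N+1$. We denote by $\ell\colon \bbC \to \bbR$ a real-linear map that is injective on $M$. Such maps are dense, since $M$ is countable. Three elementary facts will be used.
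\begin{itemize}
    \item[(F1)] A divisor of a nonzero element with one exponent has one exponent, because the $\ell$-highest and $\ell$-lowest terms multiply. The units are $f\ee^{\eta t}$ with $f \in \bbF \setminus \{0\}$.
    \item[(F2)] If some $P_\lambda$ is a coefficient of $F = R^2Q$ and $R$ is a non-unit, then $R$ has at least two exponents. This follows from Lemma~\ref{le: P}(c).
    \item[(F3)] Extend a real valuation $\nu$ of $\bbF$ to $\bbF[t]$ by taking the minimum over coefficients. The \emph{Newton polygon} of $F$ is the lower convex hull of the points $(\ell(\eta), \nu(f_\eta))$. Every slope of the polygon of a divisor of $F$ is a slope of the polygon of $F$~\cite{dumas}.
\end{itemize}

We first translate identities between functions of $L$ into divisibility in $\calR$.

\begin{lemma}
    \label{le: Ax}
    Let $\theta, \theta_1, \theta_2$ be real-analytic and not affine, and let $F, F_1, F_2 \in \calR$ be nonzero.
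    \begin{itemize}
        \item[(a)] If $F_1(\theta) = F_2(\theta) = 0$, then $F_1$ and $F_2$ have a common divisor $R$ with $R(\theta) = 0$.
        \item[(b)] If $F(\theta) = \partial_t F(\theta) = 0$, then $F$ has a square factor.
        \item[(c)] Suppose that $1, L, \theta_1, \theta_2$ are linearly independent and that each $\theta_i$ is a zero of a nonzero element of $\calR$. If $F_1(\theta_1) = F_2(\theta_2)$, then this value belongs to $\bbF$.
    \end{itemize}
\end{lemma}

\begin{proof}
    Let $\omega_1, \dots, \omega_d \in \bbC$, $d \geq 1$, be independent over $\bbQ$. The $d + N$ functions $\omega_i L$ and $\eta_k \theta$ are independent over $\bbQ$ modulo constants. By Ax's theorem, adjoining $\theta$ and the $\ee^{\eta_k\theta}$ to $\bbC(L, \ee^{\omega_1 L}, \dots, \ee^{\omega_d L})$ raises the transcendence degree by at least $N$. Every finite subset of $\bbF_0$ lies in such a field. Hence
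    \begin{equation}
        \bbF_\theta := \bbF(\theta, \ee^{\eta_1\theta}, \dots, \ee^{\eta_N\theta})
    \end{equation}
    has transcendence degree at least $N$ over $\bbF$. The kernel of the substitution $\calR_M \to \bbF_\theta$ is thus a prime ideal of height at most one. If it is nonzero, it is a principal ideal $(R)$. This proves~(a).

    In~(b), write $F = RQ$, so that $\partial_t R(\theta)\, Q(\theta) = 0$. If $\partial_t R(\theta) = 0$, then $(R)$ is invariant under $\partial_t$. This is impossible, since a suitable product of operators $\partial_t - \eta$ turns $R$ into a unit. Therefore $Q \in (R)$.

    In~(c), both $\bbF_{\theta_1}$ and $\bbF_{\theta_2}$ have transcendence degree exactly $N$ over $\bbF$. Ax's theorem applied to the functions $\omega_i L$, $\eta_k\theta_1$, $\eta_k\theta_2$ shows that their compositum has transcendence degree at least $2N$. A common element outside $\bbF$ would reduce it to at most $2N - 1$.
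\end{proof}

Next we find out when square factors can occur.

\begin{lemma}
    \label{le: squarefree}
    If $S \in \calE$ is nonzero, then $Y_S$ has no square factor.
\end{lemma}

\begin{proof}
    A nonzero constant is a unit, so let $S$ be nonconstant and $Y_S = R^2Q$ with a non-unit $R$. Take an outermost $\lambda$. Laurent expansion at $L_\lambda$ extends from $\bbF_0$ to an embedding of $\bbF$ into the Puiseux series in $L - L_\lambda$. Let $\nu$ be the order of a series. For $w \in \bbR$, give the term $f_\eta \ee^{\eta t}$ the weight $\nu(f_\eta) + w\ell(\eta)$. Define $\ini_w F$ by keeping the terms of least weight and replacing each $f_\eta$ by its leading Puiseux coefficient, which lies in $\bbC[t]$. The map $\ini_w$ is multiplicative.

    By~(F2), we can choose $w$ so that $\ini_w R$ has at least two exponents. By~(F1), so does $\ini_w Y_S$. By Lemma~\ref{le: P}(a,b), $P_\lambda$ has negative order and a constant leading Puiseux coefficient, while all other nonzero coefficients of $Y_S$ have order zero. It follows that $w \neq 0$, so these other terms have pairwise different weights. Consequently
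    \begin{equation}
        \ini_w Y_S = c\, \ee^{\lambda t} + f(t) \ee^{\eta t}
    \end{equation}
    with $c \in \bbC$, $f \neq 0$, and $\eta \neq \lambda$. Since $(\ini_w R)^2$ divides this expression, $\ini_w R$ divides
    \begin{equation}
        (\partial_t - \lambda) \ini_w Y_S = \big(f' + (\eta - \lambda) f\big) \ee^{\eta t} \neq 0.
    \end{equation}
    This contradicts~(F1).
\end{proof}

\begin{lemma}
    \label{le: exceptional}
    Let $S \in \calE$ be real and nonconstant, and let $v \in \bbF$. If $Y_S - v$ has a square factor, then $S$ is a polynomial in $\ee^{-\omega t}$ with constant coefficients for some $\omega > 0$.
\end{lemma}

\begin{proof}
    Write $F = Y_S - v = R^2 Q$. By Lemma~\ref{le: squarefree}, $v \neq p_0$, so the exponents of $F$ are $\Lambda \cup \{0\}$. By~(F2), $R$ has at least two exponents.

    \emph{The exponents are commensurable.} Identify $M$ with $\bbZ^N \subset \bbR^N$, and let $V \subseteq \bbR^N$ be the span of $\Lambda$. Convex hulls of exponents add under multiplication. Hence the hull $\Pi$ of the exponents of $R$ lies in a translate of $V$, and the same holds for $Q$.

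    Let $\varphi$ be a linear functional whose maximum on $\Pi$ is attained at more than one point. Then the $\varphi$-highest part of $F$ has a square factor. If $\varphi$ were positive somewhere on $\Lambda$, that part would be $Y_{S^*}$ for a nonzero partial sum $S^*$ of $S$, contrary to Lemma~\ref{le: squarefree}. So $\varphi \leq 0$ on $\Lambda$.

    Suppose that $\dim V \geq 2$. Then there are such functionals, nonzero on $V$, with a positive combination that vanishes on $V$. Indeed, if $\dim\Pi = \dim V$, take the outer normals of the facets of $\Pi$. Otherwise take $\pm\varphi$ with $\varphi$ constant on $\Pi$. All these functionals must vanish on $\Lambda$ and hence on $V$, a contradiction.

    Thus $\dim V = 1$, that is, the elements of $\Lambda$ are rational multiples of one another. Since $\Lambda$ is closed under conjugation and lies in the open left half-plane, it is real. The group $M \cap V$ is therefore generated by some $\omega > 0$.

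    \emph{The coefficients are constant.} Put $z = \ee^{-\omega t}$. After multiplication by units, $R, Q \in \bbF[t,z]$. The square of the leading coefficient of $R$ in $z$ divides some $P_\lambda$, so this coefficient does not depend on $t$. Give $t$ the weight $1$ and $z$ the least weight $w \geq 0$ for which the leading term in $z$ is among the heaviest monomials of $R$. Then the heaviest part $R^*$ of $R$ contains at least two powers of $z$.

    If some $p_\lambda$ is nonconstant, then the heaviest part $F^*$ of $F$ has positive weight and does not contain $p_0 - v$. By Lemma~\ref{le: P}(a), $F^*(1,z) = Y_{S^*}$, where $S^* = \sum c_\lambda \ee^{\lambda t}$ over a nonempty subset of $\Lambda$. It has the square factor $R^*(1,z)^2$, again contrary to Lemma~\ref{le: squarefree}.
\end{proof}

\subsection{Commensurable Real Poles}

The exception in Lemma~\ref{le: exceptional} requires a direct computation. Scale time so that $\omega = 1$ and $S(t) = \sum_{k \geq 0} c_k \ee^{-kt}$. Let $a$ and $b$ be the least and the greatest positive $k$ with $c_k \neq 0$. For a critical $\theta$, put $q = \ee^{-L}$, $z = \ee^{-\theta(L)}$, and $v(L) = Y_S(\theta(L), L)$. Criticality and the chain rule give
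\begin{subequations}
\begin{align}
    \label{eq: v}
    v &= c_0 + \sum_{k=a}^b \frac{2c_k z^k}{1+q^k}, \\
    \label{eq: z}
    0 &= \sum_{k=a}^b \frac{k c_k z^k}{1+q^k}, \\
    \label{eq: v prime}
    v' &= \sum_{k=a}^b \frac{2k c_k q^k z^k}{(1+q^k)^2}.
\end{align}
\end{subequations}
In particular, $a < b$, and $z$, $v$, $v'$ are algebraic over $\bbC(q)$.

\begin{lemma}
    \label{le: orders}
    Let $\delta = 1/(b-a)$. For every embedding of $\bbC(q,z)$ into the Puiseux series in $q - q_0$ over $\bbC(q)$, the orders $\nu$ are as follows.
    \begin{itemize}
        \item[(a)] If $q_0 = 0$, then $\nu(v') = a$.
        \item[(b)] If $q_0^k \neq -1$ for $1 \leq k \leq b$, then $\nu(v') \geq 0$.
        \item[(c)] If $q_0 = \ee^{j\pi/b}$, then $\nu(z) = \delta$ and $\nu(v') = a\delta - 1$. All terms of~\eqref{eq: v prime} with $k < b$ have order at least $a\delta$.
        \item[(d)] If $q_0 = \ee^{j\pi/a}$ and $b \leq 2a$, then $\nu(v') = -a\delta - 2$.
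    \end{itemize}
\end{lemma}

\begin{proof}
    The least order among the terms of~\eqref{eq: z} must be attained twice. In~(a) and~(b), no denominator vanishes at $q_0$, so $\nu(z) = 0$. In~(c), only $1 + q^b$ vanishes, so $a\nu(z) = b\nu(z) - 1$. In~(d), only $1 + q^a$ vanishes, so $a\nu(z) - 1 = b\nu(z)$. Substitute these orders into~\eqref{eq: v prime}. In~(b), all terms have nonnegative order. The unique term of least order is $k = a$ in~(a) and~(d), and $k = b$ in~(c).
\end{proof}

\subsection{Equal Peaks Force a Time Shift}

The following proposition is the core of the paper.

\begin{proposition}
    \label{pr: rigidity}
    Let $S_1, S_2 \in \calE$ be real and nonconstant, with peak candidates $\theta_1, \theta_2$ on a common interval. Suppose that
    \begin{equation}
        Y_{S_1}(\theta_1(L), L) \equiv Y_{S_2}(\theta_2(L), L) =: v(L).
    \end{equation}
    Then $\theta_2 - \theta_1$ is a constant $\tau$, and $S_1(t) \equiv S_2(t + \tau)$.
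\end{proposition}

\begin{proof}
    It is enough to show that $\theta_2 - \theta_1$ is a constant $\tau$. Indeed, $S = S_1 - S_2(\cdot + \tau)$ then satisfies $Y_S(\theta_1) = 0$. If $\theta_1 = 0$, then $S = 0$ by Lemma~\ref{le: P}(d). Otherwise neither candidate is affine, so both are critical and $\partial_t Y_S(\theta_1) = 0$. Then $S = 0$ by Lemmas~\ref{le: Ax}(b) and~\ref{le: squarefree}.

    If both candidates are zero, there is nothing left to prove. We exclude two of the three remaining cases and settle the last.

    \emph{Case 1: one candidate is zero and the other is critical.} Say $\theta_2 = 0$. Then $v = Y_{S_2}(0,L)$ belongs to $\bbF_0$. By Lemmas~\ref{le: Ax}(b) and~\ref{le: exceptional}, we can scale time so that Lemma~\ref{le: orders} applies to $S_1$. In particular, $v$ is algebraic over $\bbC(\ee^{-L})$.

    The function $v$ is meromorphic on $\bbC$, and $q$ is a local coordinate at every $L$. Laurent expansion therefore gives embeddings, extendable to $z$, in which $\nu(v')$ is an integer. By Lemma~\ref{le: orders}(c), $a\delta$ is a positive integer, so $b \leq 2a$. By Lemma~\ref{le: orders}(d), $v'$ has a pole of order at least three. If all $p_\lambda$ of $S_2$ were constant, $v$ would have only simple poles. Hence $m = \max m_\lambda \geq 2$ for $S_2$.

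    By~\eqref{eq: P}, $v$ is a polynomial in $L$ over the field generated by the exponentials $\ee^{\eta L}$. Only the $\lambda$ with $m_\lambda = m$ contribute to the coefficient of $L^{m-1}$. For the outermost of them, this coefficient has a pole of order $m$ at $L_\lambda$, so it is nonzero. Since $L$ is transcendental over the field of exponentials, so is $v$. This is a contradiction.

    \emph{Case 2: both are critical, and $1, L, \theta_1, \theta_2$ are linearly independent.} By Lemma~\ref{le: Ax}(c), $v \in \bbF$. By Lemma~\ref{le: Ax}(b), both $Y_{S_i} - v$ have square factors. So $v$ is nonconstant by Lemma~\ref{le: squarefree}, and $S_i$ is a polynomial in $\ee^{-\omega_i t}$ by Lemma~\ref{le: exceptional}. Since $v$ is algebraic over both fields $\bbC(\ee^{-\omega_i L})$, the two exponentials are algebraically dependent, and $\omega_1/\omega_2 \in \bbQ$. After scaling time we have $S_i = \sum_k c_{ik} \ee^{-kt}$. Define $a_i$, $b_i$, $z_i$ as above, and apply Lemma~\ref{le: orders} to embeddings of $\bbC(q, z_1, z_2)$.

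    Part~(a) gives $a_1 = a_2 =: a$. Suppose that $b_1 > b_2$. At $q_0 = \ee^{j\pi/b_1}$, part~(b) for $S_2$ and part~(c) for $S_1$ give $b_1 \leq 2a$. Then part~(d) applies to both systems and gives $b_1 = b_2$, a contradiction. By symmetry, $b_1 = b_2 =: b$.

    Now expand in $\epsilon = q - \ee^{j\pi/b}$, and write $O(\epsilon)$ for a series of order at least one. By part~(c), the two expressions~\eqref{eq: v prime} for $v'$ give $c_{1b} z_1^b = c_{2b} z_2^b (1 + O(\epsilon))$. Hence
    \begin{equation}
        \label{eq: kappa}
        z_2 = \kappa z_1 (1 + O(\epsilon)), \quad \kappa \in \bbC, \quad c_{1b} = \kappa^b c_{2b}.
    \end{equation}
    Each term of the sum in~\eqref{eq: v} has order at least $a\delta$. Replacing $z_2$ by $\kappa z_1$ therefore changes the sum by a series of order at least $a\delta + 1 = b\delta$. Subtracting the two expressions for $v$, we obtain
    \begin{equation}
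        \nu\Big( \sum_{k=0}^{b-1} \frac{c_{1k} - \kappa^k c_{2k}}{1 + q^k}\, z_1^k \Big) \geq b\delta.
    \end{equation}
    Nonzero terms of this sum would have the distinct orders $k\delta < b\delta$. So $c_{1k} = \kappa^k c_{2k}$ for all $k$.

    Consequently, $z_1$ and $z_2/\kappa$ both solve~\eqref{eq: z} for $S_1$. Divide that equation by $z^a$ and put $z = \epsilon^\delta \zeta$. At $\epsilon = 0$ it becomes $c + c'\zeta^{b-a} = 0$ with $cc' \neq 0$, so its $b - a$ roots have distinct leading terms. By~\eqref{eq: kappa}, $z_2 = \kappa z_1$. Then $\theta_2 - \theta_1$ is constant, contrary to the assumed independence.

    \emph{Case 3: both are critical, and $1, L, \theta_1, \theta_2$ are linearly dependent.} Neither candidate is affine, so
    \begin{equation}
        \label{eq: relation}
        \theta_2 = \alpha\theta_1 + \beta L + \tau
    \end{equation}
    with real constants and $\alpha \neq 0$. We show that $\alpha = 1$ and $\beta = 0$. By Lemma~\ref{le: Ax}(a), the elements
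    \begin{equation}
        F_1 = Y_{S_1'}(t, L), \quad F_2 = Y_{S_2'}(\alpha t + \beta L + \tau, L)
    \end{equation}
    have a common divisor $R$ with $R(\theta_1) = 0$. From now on, $p_\lambda$ and $P_\lambda$ refer to $S_1'$ and $S_2'$.

    Choose $\ell$ so close to $-\operatorname{Re}$ that it is positive on the exponents of $S_1'$ and $S_2'$. For nonzero polynomials $h_\eta$, put
    \begin{equation}
        \nu_\pm\Big(\sum_\eta h_\eta(L) \ee^{\eta L}\Big) = \min_\eta \big(\pm\ell(\eta)\big).
    \end{equation}
    This defines two valuations of $\bbF_0$, which we extend to $\bbF$. They are trivial on $\bbC(L)$, so $L$ remains transcendental over $\bbC$ in their residue fields. The ratio $q_\lambda/(1+q_\lambda)$ reduces to $0$ under $\nu_+$ and to $1$ under $\nu_-$. By~\eqref{eq: P}, the polynomial $\frac12(1+q_\lambda)P_\lambda$ has coefficients of nonnegative valuation and leading coefficient $c_\lambda$. It reduces to
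    \begin{equation}
        \label{eq: reductions}
        p_\lambda(t) \text{ under } \nu_+, \qquad p_\lambda(t - L) \text{ under } \nu_-.
    \end{equation}
    In particular, $\nu_+(P_\lambda) = 0$ and $\nu_-(P_\lambda) = \ell(\lambda)$. The substitution $t \mapsto \alpha t + \beta L + \tau$ preserves these values.

    Suppose that $R$ has at least two exponents. The Newton polygons of $F_1$ for $\nu_+$ and $\nu_-$ are segments with slopes $0$ and $1$. The term of $F_2$ with exponent $\alpha\lambda$ carries the extra factor $\ee^{\lambda(\beta L + \tau)}$, so the polygons of $F_2$ are segments with slopes $\beta/\alpha$ and $(1-\beta)/\alpha$. By~(F3) the slopes agree, which gives $\beta = 0$ and $\alpha = 1$.

    Suppose that $R$ has one exponent. Then its polynomial coefficient vanishes at $\theta_1$ and divides every coefficient of $F_1$ and $F_2$. So each $\theta_i$ lies in $\bbF$ and is a root of some $P_\lambda$. By~\eqref{eq: reductions}, $\theta_i$ reduces to an element of $\bbC$ under $\nu_+$ and to an element of $L + \bbC$ under $\nu_-$. Reducing~\eqref{eq: relation} gives $\beta = 0$ and $\alpha + \beta = 1$.
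\end{proof}

\subsection{Identification from the Gain}

\begin{theorem}
    \label{th: main}
    Let $G_1, G_2 \in \calG$ and $G_1 \neq \pm G_2$. Then there is $T_0 > 0$ such that their gains $\gamma\ac(T)$ differ for every $T \in (0, T_0)$. In particular, the values of $\gamma\ac$ along any sequence of periods tending to zero determine $G \in \calG$ up to sign.
\end{theorem}

\begin{proof}
    Choose $n$ and $\Omega$ with $G_1, G_2 \in \calG_n(\Omega)$. With the peak candidates of Lemma~\ref{le: short}, put
    \begin{equation}
        \label{eq: Phi}
        \Phi(L) = \prod_{i,k \in \{0,1\}} \Big( Y_{S_1}(\theta_1^i, L)^2 - Y_{S_2}(\theta_2^k, L)^2 \Big).
    \end{equation}
    This function is analytic for $\abs{2L} < K_n/\Omega$. It vanishes at every positive $L$ in that range for which the gains at $T = 2L$ coincide.

    Suppose that $\Phi \equiv 0$. Then $Y_{S_1}(\theta_1^i, L) \equiv Y_{\pm S_2}(\theta_2^k, L)$ for some $i$, $k$, and sign. By Proposition~\ref{pr: rigidity}, $S_1 = \pm S_2(\cdot + \tau)$ with $\tau = \theta_2^k - \theta_1^i$. Both candidates tend to zero as $L \to 0$, so $\tau = 0$ and $G_1 = \pm G_2$, a contradiction. Therefore $\Phi \not\equiv 0$, and its zeros do not accumulate at $L = 0$.
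\end{proof}

The dimension count of~\cite[Theorem~2]{sontag} now reduces the data to finitely many numbers. We repeat it for $\Phi$, since $\gamma\ac$ itself may switch between two analytic branches.

\begin{corollary}
    \label{cor: finite}
    Almost every tuple $(T_1, \dots, T_{4n+1})$ of periods in $(0, K_n/\Omega)$ has the following property: if $G_1, G_2 \in \calG_n(\Omega)$ have the same $\gamma\ac(T_k)$ for all $k$, then $G_1 = \pm G_2$.
\end{corollary}

\begin{proof}
    Fix the two orders and relative degrees, for which there are finitely many choices. The coefficients of $(G_1, G_2)$ form a vector $\chi$ in an open subset of $\bbR^d$ with $d \leq 4n$, and~\eqref{eq: Phi} is an analytic function $\Phi(\chi, L)$. Suppose that a tuple fails to distinguish a pair with $G_1 \neq \pm G_2$. Since $\Phi(\chi, \cdot) \not\equiv 0$, there are integers $m_k \geq 0$ with
    \begin{equation}
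        \partial_L^{m_k} \Phi(\chi, T_k/2) = 0 \neq \partial_L^{m_k+1} \Phi(\chi, T_k/2)
    \end{equation}
    for all $k$. For fixed $m_k$, these conditions define a $d$-dimensional submanifold in the space of $(\chi, T_1, \dots, T_{4n+1})$. Its projection to $\bbR^{4n+1}$ has measure zero, and there are countably many such submanifolds.
\end{proof}

Away from $T = 0$, the shift $\tau$ need not vanish.

\begin{theorem}
    \label{th: band}
    Let $G_1, G_2 \in \calG$ have the same $\gamma\sqw(T)$ for uncountably many $T$. This holds, in particular, if they have the same $\gamma\ac$ on an interval where $\gamma\ac = \gamma\sqw$ for both. Then $S_1(t) \equiv \pm S_2(t + \tau)$ for some $\tau \in \bbR$. If neither step response vanishes at a positive time, then $G_1 = \pm G_2$.
\end{theorem}

\begin{proof}
    The maximum in~\eqref{eq: sq} is attained at $t = 0$ or at a zero of $\partial_t Y_S$. Since $Y_S(\cdot, L)$ is nonconstant, such a zero is a simple zero of $\partial_t^k Y_S$ for some $k \geq 1$. All these simple zeros lie on countably many analytic graphs $t = \theta(L)$ over intervals. Hence the same sign and the same pair of graphs (or $t = 0$) realize the equal peaks for uncountably many $L$. By analyticity, the equality of values and the criticality conditions hold identically, and Proposition~\ref{pr: rigidity} applies. Finally, $S_2(\tau) = S_1(-\tau) = 0$, so $\tau \neq 0$ gives a positive zero of one step response.
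\end{proof}

\begin{remark}
    Theorem~\ref{th: main} does not extend to arbitrary linear systems. A pure delay does not change the PAG. With two inputs and two outputs, $\operatorname{diag}(G, \kappa G)$ has the same PAG in the sense of~\cite{pag} for all $\abs{\kappa} \leq 1$.
\end{remark}

\section{Examples}
\label{se: examples}

\subsection{The Phase-Locked Loop and Its Mirror Image}

The nonzero channel of the linearized phase-locked loop in~\cite{pag} is $G_+$, where
\begin{equation}
    G_\pm(s) = \frac{k_p s \pm k_i}{s^2 + k_p s + k_i}, \quad k_p, k_i > 0.
\end{equation}
The system $G_-$ has its zero in the right half-plane. The two have the same Bode magnitude and the same $\gamma\dc$. By~\eqref{eq: tanh}, their AC gains are
\begin{subequations}
\begin{align}
    \gamma\ac^+(T) &= \frac{k_p}{4} T - \frac{k_p^3 - 2k_p k_i}{192} T^3 + O(T^5), \\
    \gamma\ac^-(T) &= \frac{k_p}{4} T - \frac{k_p^3}{192} T^3 + O(T^5).
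\end{align}
\end{subequations}
The reflected zero is thus visible in the second term.

\subsection{An Undershoot Invisible on a Band}

For $\kappa > 0$, consider
\begin{equation}
    G_\kappa(s) = \frac{2 + (1-\kappa)s}{(s+1)(s+2)}
\end{equation}
with the step response $S_\kappa(t) = (1 - \ee^{-t})(1 - \kappa\ee^{-t})$. If $\kappa > 1$, then $G_\kappa$ has a zero in the right half-plane, and $S_\kappa$ is negative until $t = \ln\kappa$. Removing this undershoot gives $S_\kappa(t + \ln\kappa) = S_{1/\kappa}(t)$, the step response of a minimum-phase system.

\begin{proposition}
    \label{pr: undershoot}
    Let $J \subset (0, \infty)$ be compact. For all $\kappa > 1$ sufficiently close to $1$, the systems $G_\kappa$ and $G_{1/\kappa}$ have the same $\gamma\dc$ and the same $\gamma\ac(T)$ for all $T \in J$.
\end{proposition}

\begin{proof}
    Both DC gains equal $1$. For every $\kappa > 0$, the function $H_T$ is a concave quadratic in $z = \ee^{-t}$. So it exceeds its median on one interval, and $\gamma\ac = \gamma\sqw$ for all $T$. With $q = \ee^{-T/2}$,
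    \begin{equation}
        Y_{S_\kappa} = 1 - \frac{2(1+\kappa)z}{1+q} + \frac{2\kappa z^2}{1+q^2}, \quad q \leq z \leq 1.
    \end{equation}
    This is a convex quadratic with opposite values at the two ends, so its peak magnitude is minus its minimum. Its vertex is
    \begin{equation}
        z_\kappa = \frac{1+\kappa}{2\kappa} \cdot \frac{1+q^2}{1+q}.
    \end{equation}
    Whenever $q \leq z_\kappa \leq 1$, we obtain
    \begin{equation}
        \gamma\ac(T) = \frac{(1+\kappa)^2}{4\kappa} \Big(1 + \tanh^2\frac{T}{4}\Big) - 1,
    \end{equation}
    which is invariant under $\kappa \mapsto 1/\kappa$. For $\kappa = 1$, the inequalities $q < z_\kappa < 1$ hold for all $T > 0$. By compactness, they hold on $J$ for all $\kappa$ near $1$.
\end{proof}

For $\kappa = 1.1$, the zeros of the two systems are $20$ and $-22$, and the vertex condition holds for both when $0.22 \leq T \leq 5.8$. Their gains coincide on this whole band. As $T \to 0$ they separate, being asymptotic to $T/40$ and $T/44$. Proposition~\ref{pr: undershoot} also shows that the bound on the zeros in Corollary~\ref{cor: finite} and the shift in Theorem~\ref{th: band} cannot be dropped.

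\section{Conclusions}

For stable, strictly proper, rational SISO systems, the PAG curve determines the whole frequency response up to sign, including the phase that the Bode magnitude loses. Periods tending to zero always suffice, whereas a compact band may hide an initial undershoot. These are uniqueness results for exact data, and the reconstruction is explicit only for relative degree one. Sensitivity to noise remains open. So does the question of whether sign and time shift are the only ambiguities on bands where the worst-case input switches more than twice per period.

\begin{thebibliography}{99}

\bibitem{pag}
A.~Ponomarev, L.~Gr\"oll, and V.~Hagenmeyer, ``Period-aware asymptotic gain with application to a periodically forced synchronization circuit,'' arXiv:2603.24600, 2026.

\bibitem{rolain}
Y.~Rolain, R.~Pintelon, and J.~Schoukens, ``Amplitude-only versus amplitude-phase estimation,'' \emph{IEEE Trans. Instrum. Meas.}, vol.~39, pp.~818--823, 1990.

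\bibitem{beinert}
R.~Beinert, ``One-dimensional phase retrieval with additional interference measurements,'' arXiv:1604.04489, 2016.

\bibitem{jaming}
P.~Jaming and M.~Rathmair, ``Uniqueness of phase retrieval from three measurements,'' arXiv:2205.08753, 2022.

\bibitem{lii}
K.~S. Lii and M.~Rosenblatt, ``Deconvolution and estimation of transfer function phase and coefficients for non-Gaussian linear processes,'' \emph{Ann. Statist.}, vol.~10, pp.~1195--1208, 1982.

\bibitem{shafa}
T.~Shafa, R.~Dong, and M.~Ornik, ``Identifying single-input linear system dynamics from reachable sets,'' arXiv:2309.04340, 2023.

\bibitem{chaffey}
T.~Chaffey and F.~Forni, ``Amplitude response and square wave describing functions,'' arXiv:2412.01579, 2024.

\bibitem{coltman}
J.~W. Coltman, ``The specification of imaging properties by response to a sine wave input,'' \emph{J. Opt. Soc. Am.}, vol.~44, pp.~468--471, 1954.

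\bibitem{ax}
J.~Ax, ``On Schanuel's conjectures,'' \emph{Ann. of Math.}, vol.~93, pp.~252--268, 1971.

\bibitem{dumas}
G.~Dumas, ``Sur quelques cas d'irr\'eductibilit\'e des polynomes \`a coefficients rationnels,'' \emph{J. Math. Pures Appl.}, ser.~6, vol.~2, pp.~191--258, 1906.

\bibitem{dmt}
P.~D'Aquino, A.~Macintyre, and G.~Terzo, ``From Schanuel's conjecture to Shapiro's conjecture,'' \emph{Comment. Math. Helv.}, vol.~89, pp.~597--616, 2014.

\bibitem{fischler}
S.~Fischler and T.~Rivoal, ``Zeros of $E$-functions and of exponential polynomials defined over $\overline{\bbQ}$,'' arXiv:2503.20345, 2025.

\bibitem{ritt}
J.~F. Ritt, ``A factorization theory for functions $\sum_{i=1}^n a_i e^{\alpha_i x}$,'' \emph{Trans. Amer. Math. Soc.}, vol.~29, pp.~584--596, 1927.

\bibitem{sontag}
E.~D. Sontag, ``For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification,'' \emph{J. Nonlinear Sci.}, vol.~12, pp.~553--583, 2002.

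\bibitem{favard}
J.~Favard, ``Application de la formule sommatoire d'Euler \`a la d\'emonstration de quelques propri\'et\'es extr\'emales des int\'egrales des fonctions p\'eriodiques ou presque-p\'eriodiques,'' \emph{Mat. Tidsskr. B}, pp.~81--94, 1936.

\bibitem{dlmf}
F.~W.~J. Olver et al., Eds., \emph{NIST Handbook of Mathematical Functions}. Cambridge University Press, 2010.

\bibitem{hokalman}
B.~L. Ho and R.~E. Kalman, ``Effective construction of linear state-variable models from input/output functions,'' \emph{Regelungstechnik}, vol.~14, pp.~545--548, 1966.

\end{thebibliography}

\end{document}
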